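\documentclass[10pt]{article}

\usepackage{charter}
\usepackage{fullpage}
\usepackage{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{cite}
\usepackage{enumitem}

\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\def\defn{\,\triangleq\,}
\def\xbm{{\bm{x}}}
\def\zbm{{\bm{z}}}
\def\ubm{{\bm{u}}}
\def\vbm{{\bm{v}}}
\def\ebm{{\bm{e}}}
\def\gbm{{\bm{g}}}
\def\abm{{\bm{a}}}
\def\bbm{{\bm{b}}}
\def\zerobm{{\bm{0}}}
\def\xast{{\bm{x}^\ast}}
\def\zast{{\bm{z}^\ast}}
\def\Isf{\mathsf{I}}
\def\Dsf{\mathsf{D}}
\def\Gsf{\mathsf{G}}
\def\Psf{\mathsf{P}}
\def\Qsf{\mathsf{Q}}
\def\Tsf{\mathsf{T}}
\def\Fsf{\mathsf{F}}
\def\Msf{\mathsf{M}}
\def\Nsf{\mathsf{N}}
\def\fix{\mathsf{fix}}
\def\nablahat{{\hat{\nabla}}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
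\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large A Short Convergence Proof for Online Plug-and-Play\\ with Averaged Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online plug-and-play algorithm PnP-SGD alternates a minibatch gradient step with a call to an image denoiser. Sun, Wohlberg, and Kamilov stated a bound on its mean squared fixed-point residual, averaged over the iterations. Their setting is a convex data term with $L$-Lipschitz gradient, a step at most $1/L$, no acceleration, an averaged denoiser, unbiased gradient estimates of bounded variance, and the existence of a fixed point. In this note, we give a short proof of a stronger bound in the same setting. The idea is to track the input of the denoiser, where the gradient noise is additive and has mean zero. The resulting bound has only two terms, inversely proportional to the number of iterations and to the minibatch size, respectively. The proof also avoids a step of the original argument that is invalid for stochastic iterates.
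\end{abstract}

\section{Introduction}

Many image reconstruction methods balance a data-fidelity term $d$ against prior knowledge of the unknown image $\xbm \in \R^n$. In the plug-and-play (PnP) approach~\cite{Venkatakrishnan2013}, the prior is supplied by a denoiser $\Dsf$, which takes the place of a proximal operator. Since there need not be an objective function, progress is measured by the residual $\|\xbm - \Psf(\xbm)\|_2$ of the operator $\Psf(\xbm) \defn \Dsf(\xbm - \gamma\nabla d(\xbm))$.

Sun, Wohlberg, and Kamilov~\cite{Sun2018} introduced PnP-SGD, in which $\nabla d$ is estimated from a minibatch of size $B$. Suppose that $d$ is convex with an $L$-Lipschitz gradient, $\Dsf$ is $\theta$-averaged, $\xast$ is a fixed point of $\Psf$, and the estimate is unbiased with variance at most $\nu^2/B$. Their main result~\cite[Proposition~5]{Sun2018} states that, for $\gamma \in (0, 1/L]$ and without acceleration,
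\begin{equation}
\label{Eq:Original}
\E\left[\frac{1}{t}\sum_{k=1}^t \|\xbm^{k-1}-\Psf(\xbm^{k-1})\|_2^2\right]
\leq 2\left(\frac{1+\theta}{1-\theta}\right)\left[\frac{\gamma^2\nu^2}{B} + \frac{2\gamma\nu}{\sqrt{B}}\|\xbm^0-\xast\|_2 + \frac{\|\xbm^0-\xast\|_2^2}{t}\right].
\end{equation}
This note makes two contributions.
\begin{itemize}
\item We prove~\eqref{Eq:Original}, under the same assumptions, with the middle term deleted and the first term halved (Proposition~\ref{Prop:Online}). The proof is one chain of three inequalities followed by a telescoping sum. Its only external ingredient is the cocoercivity of the gradient of a smooth convex function.
\item We show that the proof in~\cite{Sun2018} relies on an inequality that can fail, and that no argument using only the size of the gradient error can give~\eqref{Eq:Original} (Proposition~\ref{Prop:Example}). The statement~\eqref{Eq:Original} itself is correct, by our first result.
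\end{itemize}

\section{Background}

We first fix the notation and then describe the earlier work on which the proof draws. All references to~\cite{Sun2018} concern its arXiv version of September 2018.

\subsection{The PnP-SGD iteration}

Let $d = (1/I)\sum_{i=1}^I d_i$. The minibatch gradient is $\nablahat d \defn (1/B)\sum_{b=1}^B \nabla d_{i_b}$, where the indices $i_1,\dots,i_B$ are drawn uniformly from $\{1,\dots,I\}$, independently of each other and of all earlier iterations. Starting from a given $\xbm^0 \in \R^n$, PnP-SGD without acceleration (the case $q_k = 1$ in~\cite{Sun2018}) computes
\begin{equation}
\label{Eq:Iteration}
\zbm^k = \xbm^{k-1} - \gamma\nablahat d(\xbm^{k-1}), \qquad \xbm^k = \Dsf(\zbm^k), \qquad k = 1, 2, \dots
\end{equation}
The strength of the denoiser is fixed throughout, so we omit it from the notation. We write $\Isf$ for the identity and $\fix(\Tsf)$ for the set of fixed points of an operator $\Tsf$.

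\begin{definition}
An operator on $\R^n$ is nonexpansive if it is $1$-Lipschitz in the Euclidean norm. It is $\theta$-averaged, for $\theta \in (0,1)$, if it equals $(1-\theta)\Isf + \theta\Nsf$ for some nonexpansive $\Nsf$.
\end{definition}

\subsection{Earlier analyses}

The argument in~\cite[Appendix~7.6]{Sun2018} regards $\xbm^k$ as a perturbation of $\Psf(\xbm^{k-1})$. This perturbation has passed through a nonlinear denoiser and need not have mean zero, so expanding $\|\xbm^k-\xast\|_2^2$ leaves a cross term. That term is estimated with the Cauchy--Schwarz and Jensen inequalities, together with the claim
\begin{equation}
\label{Eq:Claim}
\|\xbm^{k-1}-\xast\|_2 \leq \|\xbm^0-\xast\|_2.
\end{equation}
The claim is true for the batch iteration but not for~\eqref{Eq:Iteration}. A later analysis of incremental PnP-ADMM~\cite{Sun2020} takes boundedness of the iterates as a hypothesis. We are not aware of another proof of~\eqref{Eq:Original} as stated.

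The ideas that we use have clear precedents. Attouch, Peypouquet, and Redont~\cite{Attouch2018} studied the correspondence between forward--backward splitting and the backward--forward scheme obtained by exchanging its two steps. PnP-ADMM has been analyzed in terms of the denoiser input in~\cite{Ryu2019, Sun2020}. The telescoping estimate for an averaged iteration with additive zero-mean noise is standard; see~\cite[Lemma~1]{Tamizholi2026}, and~\cite{Bravo2022} for the broader theory of stochastic Krasnosel'skii--Mann iterations.

The closest work is that of Cortild, Cartis, and Peypouquet~\cite{Cortild2026}, who treat stochastic backward--forward splitting as such an iteration. They bound the variance only at a fixed point. Their residual estimate~\cite[Theorem~2.10]{Cortild2026} contains the factor $\prod_k(1+2\lambda_k^2)$, which grows exponentially when the relaxation parameters $\lambda_k$ are constant, so it does not directly give~\eqref{Eq:Original}. Our contribution is to observe that exchanging the two steps removes the difficulty in~\eqref{Eq:Original}, and that the estimate carries back to the PnP-SGD iterates with no loss in the constants of~\eqref{Eq:Original}.

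\section{Batch Operators}

The gradient step and the denoiser can be composed in either order:
\begin{equation}
\Gsf \defn \Isf - \gamma\nabla d, \qquad \Psf \defn \Dsf\circ\Gsf, \qquad \Qsf \defn \Gsf\circ\Dsf.
\end{equation}

\begin{assumption}
\label{As:Batch}
The data term, the denoiser, and the step satisfy the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $d$ is convex and differentiable, $\nabla d$ is $L$-Lipschitz with $L>0$, and $\gamma \in (0, 1/L]$.
\item $\Dsf$ is $\theta$-averaged for some $\theta \in (0,1)$.
\item $\fix(\Psf)$ is nonempty.
\end{enumerate}
\end{assumption}

\noindent
In~\cite{Sun2018}, convexity and smoothness are required of every $d_i$, which implies the same for $d$. The only deterministic fact that we need is the following classical one. We prove it so that the argument is complete.

\begin{proposition}
\label{Prop:Batch}
Under Assumption~\ref{As:Batch}, $\Dsf$ and $\Gsf$ are nonexpansive. Moreover, for $\Tsf \in \{\Psf, \Qsf\}$, $\vbm \in \fix(\Tsf)$, and $\ubm \in \R^n$,
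\begin{equation}
\label{Eq:Descent}
\|\ubm - \Tsf(\ubm)\|_2^2 \leq c\left(\|\ubm-\vbm\|_2^2 - \|\Tsf(\ubm)-\vbm\|_2^2\right), \qquad\text{where}\quad c \defn \frac{1+\theta}{1-\theta}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofBatch}.
\end{proof}

\section{Online Algorithm}

We now turn to~\eqref{Eq:Iteration}, with the same condition on the gradient estimate as in~\cite{Sun2018}.

\begin{assumption}
\label{As:Online}
There is a constant $\nu > 0$ such that, for every $\xbm \in \R^n$,
$$\E[\nablahat d(\xbm)] = \nabla d(\xbm) \qquad\text{and}\qquad \E[\|\nablahat d(\xbm) - \nabla d(\xbm)\|_2^2] \leq \nu^2/B.$$
\end{assumption}

\noindent
Two observations drive the analysis. First, $\zbm^{k+1}$ is $\Qsf(\zbm^k)$ plus zero-mean noise, so no cross term survives in expectation. Second, $\Dsf$ maps the pair $(\zbm^k, \Qsf(\zbm^k))$ to the pair $(\xbm^k, \Psf(\xbm^k))$, so the residual of $\xbm^k$ is at most that of $\zbm^k$.

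\begin{proposition}
\label{Prop:Online}
Under Assumptions~\ref{As:Batch} and~\ref{As:Online}, the iterates~\eqref{Eq:Iteration} satisfy, for all $t \geq 1$ and $\xast \in \fix(\Psf)$,
\begin{equation}
\label{Eq:Main}
\E\left[\frac{1}{t}\sum_{k=1}^t \|\xbm^{k-1}-\Psf(\xbm^{k-1})\|_2^2\right]
\leq \left(\frac{1+\theta}{1-\theta}\right)\left[\frac{\gamma^2\nu^2}{B} + \frac{2\|\xbm^0-\xast\|_2^2}{t}\right].
\end{equation}
In particular,~\eqref{Eq:Original} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofOnline}.
\end{proof}

\noindent
Each of the three parameter choices in~\cite[Corollary~1]{Sun2018} has $\gamma^2/B \leq 1/(L^2t)$. Substituting this into~\eqref{Eq:Main} gives a single bound for all of them.

\begin{corollary}
In Proposition~\ref{Prop:Online}, let $(\gamma, B)$ be one of $(1/(L\sqrt{t}), 1)$, $(1/L, t)$, and $(1/(L\sqrt{t}), t)$. Then the left side of~\eqref{Eq:Main} is at most $A/t$, where
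$$A \defn 2\left(\frac{1+\theta}{1-\theta}\right)\left(\|\xbm^0-\xast\|_2 + \frac{\nu}{L}\right)^2.$$
\end{corollary}

\noindent
For the first two choices, the bound stated in~\cite{Sun2018} is $A/\sqrt{t}$. Here, as there, $\Psf$ and $\xast$ depend on the chosen step $\gamma$.

The next result is not needed for Proposition~\ref{Prop:Online}. It explains why the original argument had to be replaced.

\begin{proposition}
\label{Prop:Example}
Let $n = 2$, $d \equiv 0$, $\gamma = L = B = \nu = 1$, and $\xbm^0 = \xast = \zerobm$. For every $\rho \in (0,1)$, there is a linear $(1/2)$-averaged denoiser with the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are linear components $d_1 = -d_2$ satisfying Assumption~\ref{As:Online} for which $\|\xbm^1 - \xast\|_2 = \rho$, and the left side of~\eqref{Eq:Main} tends to $\rho^2$ as $t \to \infty$.
\item If $\nablahat d$ is replaced by a suitable biased estimate with $\|\nablahat d(\xbm) - \nabla d(\xbm)\|_2 = 1$ for all $\xbm$, then the left side of~\eqref{Eq:Main} tends to $\rho^2(1+\rho)/(1-\rho)$.
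\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{Sec:ProofExample}.
\end{proof}

\noindent
Part (a) contradicts~\eqref{Eq:Claim}. It also shows that, for $\theta = 1/2$, the noise term in~\eqref{Eq:Main} cannot be reduced by more than a factor of three. In part (b), the limit is unbounded as $\rho \to 1$, while the right side of~\eqref{Eq:Original} equals $6$. Any proof of~\eqref{Eq:Original} must therefore use more about the gradient error than its second moment, which is all that the argument in~\cite{Sun2018} uses.

\section{Conclusion}

Viewed at the input of the denoiser, PnP-SGD is an averaged iteration with additive zero-mean noise. Under the assumptions of~\cite{Sun2018}, this gives a short proof of the main bound of that paper, in a stronger form and without any a priori control of the iterates. Like the original statement, our result does not cover the accelerated algorithm.

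\section{Appendix}

Appendices~\ref{Sec:ProofBatch} and~\ref{Sec:ProofOnline} together form the whole proof of~\eqref{Eq:Main}. They cite one textbook result~\cite[Theorem~2.1.5]{Nesterov2004}: if $d$ is convex on $\R^n$ and $\nabla d$ is $L$-Lipschitz, then
\begin{equation}
\label{Eq:Cocoercive}
\langle \nabla d(\ubm) - \nabla d(\vbm), \ubm - \vbm\rangle \geq \frac{1}{L}\|\nabla d(\ubm) - \nabla d(\vbm)\|_2^2 \qquad\text{for all } \ubm, \vbm \in \R^n.
\end{equation}

\subsection{Proof of Proposition~\ref{Prop:Batch}}
\label{Sec:ProofBatch}

The computation is standard; see~\cite{Byrne2004} and~\cite[Chapter~4]{Bauschke2017}. Write $\Dsf = (1-\theta)\Isf + \theta\Nsf$ with $\Nsf$ nonexpansive, and $\Gsf = (\Isf + \Msf)/2$ with $\Msf \defn \Isf - 2\gamma\nabla d$. For $\gbm = \nabla d(\ubm) - \nabla d(\vbm)$, inequality~\eqref{Eq:Cocoercive} gives
$$\|\Msf(\ubm) - \Msf(\vbm)\|_2^2 \leq \|\ubm-\vbm\|_2^2 - 4\gamma(1/L - \gamma)\|\gbm\|_2^2.$$
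Hence $\Msf$ is nonexpansive, and so are $\Gsf$ and $\Dsf$. Since
$$\Psf = \tfrac{1-\theta}{2}\,\Isf + \tfrac{1-\theta}{2}\,\Msf + \theta\,\Nsf\circ\Gsf
\qquad\text{and}\qquad
\Qsf = \tfrac{1-\theta}{2}\,\Isf + \tfrac{\theta}{2}\,\Nsf + \tfrac{1}{2}\,\Msf\circ\Dsf,$$
in both cases $\Tsf = (1-\alpha)\Isf + \alpha\Fsf$, where $\alpha = (1+\theta)/2$ and $\Fsf$ is a convex combination of nonexpansive operators. If $\vbm \in \fix(\Tsf)$, then $\Fsf(\vbm) = \vbm$, so the vectors $\abm = \ubm - \vbm$ and $\bbm = \Fsf(\ubm) - \vbm$ satisfy $\|\bbm\|_2 \leq \|\abm\|_2$. Therefore
$$\|\Tsf(\ubm) - \vbm\|_2^2 = (1-\alpha)\|\abm\|_2^2 + \alpha\|\bbm\|_2^2 - \alpha(1-\alpha)\|\abm-\bbm\|_2^2
\leq \|\ubm-\vbm\|_2^2 - \frac{1-\alpha}{\alpha}\|\ubm - \Tsf(\ubm)\|_2^2.$$
This is~\eqref{Eq:Descent}, because $\alpha/(1-\alpha) = c$. \qed

\subsection{Proof of Proposition~\ref{Prop:Online}}
\label{Sec:ProofOnline}

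Let $\zast \defn \Gsf(\xast)$. Then $\Dsf(\zast) = \xast$, so $\zast \in \fix(\Qsf)$. Put $V_k \defn \E\|\Gsf(\xbm^k) - \zast\|_2^2$, which is finite because $\xbm^k$ takes finitely many values.

Fix $k \geq 1$. By Assumption~\ref{As:Online}, $\zbm^k = \Gsf(\xbm^{k-1}) + \ebm^k$, where $\E[\ebm^k \mid \xbm^{k-1}] = \zerobm$ and $\E\|\ebm^k\|_2^2 \leq \gamma^2\nu^2/B$. Also, $\xbm^k = \Dsf(\zbm^k)$ gives $\Gsf(\xbm^k) = \Qsf(\zbm^k)$ and $\Psf(\xbm^k) = \Dsf(\Qsf(\zbm^k))$. Thus
\begin{align*}
\E\|\xbm^k - \Psf(\xbm^k)\|_2^2
&\leq \E\|\zbm^k - \Qsf(\zbm^k)\|_2^2 && \text{($\Dsf$ is nonexpansive)}\\
&\leq c\left(\E\|\zbm^k - \zast\|_2^2 - V_k\right) && \text{(by~\eqref{Eq:Descent} for $\Qsf$)}\\
&\leq c\left(V_{k-1} - V_k + \gamma^2\nu^2/B\right) && \text{($\ebm^k$ has conditional mean zero).}
\end{align*}
Sum over $k = 1, \dots, t-1$, and use $V_{t-1} \geq 0$ and $V_0 \leq \|\xbm^0-\xast\|_2^2$, which holds since $\Gsf$ is nonexpansive. The remaining term $\|\xbm^0 - \Psf(\xbm^0)\|_2^2$ is at most $c\|\xbm^0-\xast\|_2^2$, by~\eqref{Eq:Descent} for $\Psf$. Altogether,
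$$\sum_{k=0}^{t-1}\E\|\xbm^k - \Psf(\xbm^k)\|_2^2 \leq c\left(2\|\xbm^0-\xast\|_2^2 + (t-1)\frac{\gamma^2\nu^2}{B}\right),$$
and dividing by $t$ gives~\eqref{Eq:Main}. \qed

\subsection{Proof of Proposition~\ref{Prop:Example}}
\label{Sec:ProofExample}

We use a damped rotation, a familiar test case for fixed-point iterations (see, e.g.,~\cite[Section~4]{Tamizholi2026}). Identify $\R^2$ with $\C$, and let $\Dsf(z) = \lambda z$ with $\lambda = \rho^2 + \mathrm{i}\rho\sqrt{1-\rho^2}$. Then
$$|2\lambda - 1| = 1, \qquad |\lambda| = \rho, \qquad |1-\lambda|^2 = 1-\rho^2.$$
So $\Dsf$ is $(1/2)$-averaged, $\Psf = \Dsf$ fixes $0$, and $|x - \Psf(x)|^2 = (1-\rho^2)|x|^2$.

For (a), take $d_1(x) = \operatorname{Re} x = -d_2(x)$. Then $x^k = \lambda(x^{k-1} \pm 1)$ with independent uniform signs. Hence $|x^1| = \rho$ and $\E|x^k|^2 = \rho^2(\E|x^{k-1}|^2 + 1) \to \rho^2/(1-\rho^2)$. The mean squared residual tends to $\rho^2$.

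For (b), take $\nablahat d(x) = -x/|x|$ for $x \neq 0$ and $\nablahat d(0) = -1$. Then $|x^k| = \rho(|x^{k-1}| + 1) \to \rho/(1-\rho)$. The squared residual tends to $\rho^2(1+\rho)/(1-\rho)$.

In both cases, the averages over $k$ have the same limit as the sequence. \qed

\begin{thebibliography}{99}

\bibitem{Venkatakrishnan2013}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{Sun2018}
Y.~Sun, B.~Wohlberg, and U.~S. Kamilov, ``An online plug-and-play algorithm for regularized image reconstruction,'' arXiv:1809.04693, September 2018.

\bibitem{Sun2020}
Y.~Sun, Z.~Wu, X.~Xu, B.~Wohlberg, and U.~S. Kamilov, ``Scalable plug-and-play ADMM with convergence guarantees,'' arXiv:2006.03224, 2020.

\bibitem{Attouch2018}
H.~Attouch, J.~Peypouquet, and P.~Redont, ``Backward--forward algorithms for structured monotone inclusions in Hilbert spaces,'' \emph{J. Math. Anal. Appl.}, vol.~457, 2018.

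\bibitem{Ryu2019}
E.~K. Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin, ``Plug-and-play methods provably converge with properly trained denoisers,'' in \emph{Proc. ICML}, 2019.

\bibitem{Tamizholi2026}
R.~Tamizholi, S.~Chandak, and R.~Singh, ``Optimal last-iterate bounds for nonexpansive stochastic approximation,'' arXiv:2611.13846, 2026.

\bibitem{Bravo2022}
M.~Bravo and R.~Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' arXiv:2208.04193, 2022.

\bibitem{Cortild2026}
D.~Cortild, C.~Cartis, and J.~Peypouquet, ``Stochastic Krasnoselskii--Mann iterations: Convergence without uniformly bounded variance,'' arXiv:2604.22581, 2026.

\bibitem{Nesterov2004}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{Byrne2004}
C.~Byrne, ``A unified treatment of some iterative algorithms in signal processing and image reconstruction,'' \emph{Inverse Problems}, vol.~20, 2004.

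\bibitem{Bauschke2017}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\end{thebibliography}

\end{document}
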